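# An Exponential Lower Bound for Hierarchical Overlapping Coordination with Three or More Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) solves a linearly constrained problem by alternating among decompositions into small subproblems. We ask whether the row space criterion for its convergence can be improved to a bound on the number of iterations. For two decompositions and a smooth strongly convex objective it can, and the rate does not depend on the number of subproblems. For three decompositions the worst case is exponential. For every fixed $\varepsilon\in(0,1)$ we construct sparse systems of equality constraints in $n$ variables, with nonzero singular values between two positive constants, for which three decompositions with subproblems of bounded size satisfy the criterion. Yet, from a suitable start, every feasible descent scheme whose subproblems have at most $n^{1-\varepsilon}$ variables needs $2^{\Omega(n)}$ steps to halve the error of a least-norm problem. This holds however many decompositions are used and however they are chosen. The order of the exponent is best possible.

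**Keywords:** decomposition methods, hierarchical coordination, lower bounds, sparse null space bases, product codes

## 1. Introduction

A large design model is often solved by freezing a set of linking variables, so that the rest separates into independent subproblems. Hierarchical overlapping coordination (HOC) keeps several such decompositions and passes from one to the next. A variable frozen in one decomposition is free in another, and every iterate is feasible.

In this article we mainly consider the problem

$$\operatorname{Min}_x\ f(x)\quad\text{subject to}\quad Ax=c, \tag{1.1}$$

where $x\in\mathbb R^n$, the constraints are consistent, and $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $x^*$ for the solution and put $\kappa=L/\mu$.

HOC is due to Macko and Haimes [7] and was analyzed further by Shima and Haimes [10]. Park, Michelena, Kulkarni and Papalambros [9] expressed its convergence criterion through row spaces and derived an efficient rank test. They prove no rate, but report four iterations on all their test problems, which have 25 to 500 variables. They work with two decompositions to simplify the exposition, and note that their results extend to three or more.

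We show that the two cases are very different once iterations are counted. With two decompositions, the criteria of [9] imply a linear rate determined by $\kappa$ and the individual subproblems (Theorem 3.1). With three, the row space criterion can hold on a sparse, well-conditioned problem while HOC takes $2^{\Omega(n)}$ steps. The main point is that decomposing the problem differently does not help: the bound holds for every sequence of decompositions whose subproblems have at most $n^{1-\varepsilon}$ variables (Theorem 4.1 and Corollary 5.1).

Several lines of work are related. Subspace correction theory [15] bounds rates by the stability of a splitting into subspaces. Necoara and Takáč [8] prove linear convergence of randomized feasible methods for (1.1) when the search subspaces span the null space of $A$, with a rate that depends on those subspaces. For positive definite systems on graphs, Shin, Zavala and Anitescu [11] show that enlarging the overlap of subproblems improves the rate exponentially. The closest lower bound known to us is that of Black, Maxwell and Nayyeri [4], who construct simplicial complexes with an exponentially small spectral gap. In our terms, their result says that one particular family of sparse null vectors is exponentially ill-conditioned. We need a single direction that is almost orthogonal to *all* null vectors with up to $n^{1-\varepsilon}$ nonzero entries.

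Geometric growth along a chain is the source of ill-conditioning here, as in [4]. To keep larger subproblems from bypassing the chain, we encode it with expander codes [12] and use the local testability of their products [3, 14]. Operating along one axis of a product code while the others protect the data is an idea from fault-tolerant computation [13]. The conversion of a computation into sparse constraints, here by a mapping cone, has counterparts in quantum coding [1, 6]. All the facts we need are proved below.

## 2. HOC under linear equality constraints

We write $\mathrm{RS}$ and $\mathrm{NS}$ for row space and null space, $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{wt}(x)$ for the number of nonzero entries of $x$, called its weight.

### 2.1. Decompositions and the HOC algorithm

A *decomposition* $\alpha$ consists of a set of linking variables and a partition of the other variables into blocks, such that no constraint contains variables from two blocks. Its *size* is the largest number of variables in a block. Let $A_{\alpha_i}$ consist of the columns of $A$ in block $i$, and let the matrix $H_\alpha$ select the linking variables. Put

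$$K_\alpha=\begin{pmatrix}A\\ H_\alpha\end{pmatrix},\qquad V_\alpha=\mathrm{NS}(K_\alpha)=\bigoplus_i \mathrm{NS}(A_{\alpha_i}).$$

The summands have disjoint supports.

An *$\alpha$-step* replaces a feasible point by the minimizer of $f$ among feasible points with the same $\alpha$-linking variables. If $f$ is separable, this amounts to one independent subproblem per block. HOC takes such steps cyclically. For decompositions $\alpha,\beta,\dots$, the criterion of [9, Theorem 3.1] reads

$$\mathrm{RS}(A)=\mathrm{RS}(K_\alpha)\cap \mathrm{RS}(K_\beta)\cap\cdots. \tag{2.1}$$

Taking orthogonal complements shows that it is equivalent to $\mathrm{NS}(A)=V_\alpha+V_\beta+\cdots$.

### 2.2. Integer matrices

We call a family of matrices *sparse* if the entries are integers and the sums of absolute values in each row and column are bounded by a constant. The same constant then bounds the spectral norm.

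**Lemma 2.1.** *Let $M$ be an integer matrix of rank at most $r$ with $\|M\|\le\Lambda$, where $\Lambda\ge1$. Every consistent system $Mx=y$ has a solution with $\|x\|\le\Lambda^r\|y\|$.*

**Proof:** The product of the nonzero eigenvalues of $M^tM$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least 1. Each eigenvalue is at most $\Lambda^2$, so each nonzero singular value of $M$ is at least $\Lambda^{-r}$. □

## 3. Rate of convergence with two decompositions

Given $\alpha$ and $\beta$, let $\chi\ge1$ be the least number with the following property. For each block $i$ and each $u\in\mathrm{NS}(A_{\alpha_i})$, some $u'\in\mathrm{NS}(A_{\alpha_i})$ satisfies $H_\beta u'=H_\beta u$ and $\|u'\|\le\chi\|H_\beta u\|$.

Thus $\chi$ is a maximum over individual subproblems. If $A$ is an integer matrix of norm at most $\Lambda\ge1$ and $\alpha$ has size $n_0$, solving for the other entries of $u'$ by Lemma 2.1 gives

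$$\chi\le1+\Lambda^{n_0+1}. \tag{3.1}$$

In this section only, some rows of $A$ may represent inequalities. The rank test of [9] requires that a row basis of $A$, together with the rows of $H_\alpha$ and $H_\beta$, be linearly independent.

**Theorem 3.1.** *Suppose that the constraints are equalities and $\alpha,\beta$ satisfy (2.1), or that the constraints are mixed and $\alpha,\beta$ pass the rank test. If $x$ results from a $\beta$-step and $x^+$ from the following $\alpha$-step, then*

$$f(x^+)-f(x^*)\le\Big(1-\frac1{\kappa\chi^2}\Big)\big(f(x)-f(x^*)\big).$$

**Proof:** Let $e=x^*-x$. Either hypothesis gives $u\in V_\alpha$ with $H_\beta u=H_\beta e$. Replacing $u$ block by block, we may assume $\|u\|\le\chi\|e\|$.

The point $x^*-u$ is feasible and has the same $\beta$-linking variables as $x$, so $\langle\nabla f(x),e-u\rangle\ge0$. Therefore

$$\langle\nabla f(x),u\rangle\le\langle\nabla f(x),e\rangle\le f(x^*)-f(x)-\tfrac\mu2\|e\|^2 .$$

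For $\tau\ge0$ the point $x+\tau u$ is admissible in the $\alpha$-step. Hence

$$f(x^+)\le f(x)-\tau\big(f(x)-f(x^*)\big)+\tfrac\tau2\,(L\tau\chi^2-\mu)\|e\|^2 .$$

Take $\tau=1/(\kappa\chi^2)$. □

The descent estimate is a standard one (compare [2, 15]). What is special to two decompositions is that $u$ can be chosen in each block separately.

## 4. A lower bound with three decompositions

If three sets of linking variables jointly pass the rank test, then two of them already do, and Theorem 3.1 applies to that pair. The condition under which a third decomposition adds something is (2.1).

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are constants $C,\theta>0$ such that, for infinitely many $n$, there exist an integer matrix $A$ with $n$ columns and a unit vector $v\in\mathrm{NS}(A)$ with the following properties.*

1. *The absolute row and column sums of $A$ are at most $C$, and its nonzero singular values lie in $[1/C,\,C]$.*
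2. *Three decompositions of size at most $C$, with pairwise disjoint sets of linking variables, satisfy (2.1).*
3. *Every $x\in\mathrm{NS}(A)$ with $\operatorname{wt}(x)\le n^{1-\varepsilon}$ satisfies $|\langle v,x\rangle|\le2^{-\theta n}\|x\|$.*

As in [9], the rows of $A$ need not be independent.

The proof occupies the rest of this section. Fix an integer $d>3/\varepsilon$, let $k$ be large, and put $m=2k$, $N=k^d$ and $\delta=1/200$. Implied constants, including those in the word "sparse," depend only on $d$.

### 4.1. A well-conditioned sparse code

The first lemma is the expander construction of [12], with one entry in each row enlarged.

**Lemma 4.2.** *There is a sparse $k\times m$ matrix $Q$, all of whose $k$ singular values are at least 1, such that $Z=\mathrm{NS}(Q)$ has the following properties.*

1. *Every nonzero $z\in Z$ has weight at least $\delta m$.*
2. *The matrix $R=(0\ \ I_k)$ maps $Z$ bijectively onto $\mathbb R^k$, and $\|z\|\le13\|Rz\|$ on $Z$.*

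**Proof:** Give each of $m$ columns 8 sockets and each of $k$ rows 16 sockets. Join column sockets to row sockets by a uniformly random bijection. For $1\le s\le\delta m$, the probability that some $s$ columns have at most $4s$ neighboring rows is at most

$$\binom ms\binom k{4s}\Big(\frac{8s}m\Big)^{8s}\le\Big(\mathrm e^5\,8^4\,(s/m)^3\Big)^s<10^{-s}.$$

These bounds sum to less than 1, so we may fix an outcome in which none of these events occurs. Every nonempty set of at most $\delta m$ columns then has a neighboring row joined to it by exactly one edge.

Any $r$ rows have at least $2r$ neighboring columns. By Hall's theorem, we can number the columns so that row $i$ is adjacent to column $i$ for all $i\le k$. Let $Q_0$ be the 0–1 adjacency matrix, and set

$$Q=Q_0+13\,(I_k\ \ 0)=(Q'\ \ Q'').$$

The matrices $Q$ and $Q_0$ have the same zero pattern. If $0<\operatorname{wt}(z)\le\delta m$, some row of $Q$ meets the support of $z$ exactly once, so $Qz\ne0$.

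Since $\|Q_0\|\le\sqrt{8\cdot16}<12$, the singular values of the square matrix $Q'$ exceed 1, and so do those of $Q$. Finally, $Z$ consists of the vectors $(-Q'^{-1}Q''y,\ y)$ with $y\in\mathbb R^k$, and $\|Q''\|<12$. □

### 4.2. Products of the code

For an array $u$ and a matrix $M$, let $M_au$ be the result of applying $M$ to every line of $u$ parallel to axis $a$. Operations on different axes commute. Lines and hyperplanes are always parallel to the axes.

The space $Z^{\otimes d}$ consists of the arrays in $(\mathbb R^m)^{\otimes d}$ all of whose lines lie in $Z$. By induction on $d$, its nonzero elements have weight at least $(\delta m)^d$. We need two estimates, one for the norm and one for the weight.

**Lemma 4.3.**

1. *Let $I$ be a set of axes along which an array $u$ has length $m$. The squared distance from $u$ to $\{z: Q_az=0\text{ for all }a\in I\}$ is at most $\sum_{a\in I}\|Q_au\|^2$.*
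2. *For $a=1,\dots,d$, let the array $y_a$ have length $k$ along axis $a$ and length $m$ along the other $d-1$ axes. Then some $u\in(\mathbb R^m)^{\otimes d}$ satisfies*
$$\sum_a\|y_a-Q_au\|^2\le\sum_{a<b}\|Q_ay_b-Q_by_a\|^2 .$$

**Proof:** After orthogonal changes of basis along the axes, we may assume $Q=(\operatorname{diag}(\sigma_1,\dots,\sigma_k)\ \ 0)$ with all $\sigma_i\ge1$. For part 1, replace $u(i_1,\dots,i_d)$ by zero whenever $i_a\le k$ for some $a\in I$.

For part 2, fix a multi-index $i$. Form the vectors $s=(\sigma_{i_a})_a$ and $\eta=(y_a(i))_a$, indexed by the axes with $i_a\le k$. If there is no such axis, $i$ contributes to neither side. Otherwise choose $u(i)$ to minimize $\|\eta-u(i)s\|$. Lagrange's identity gives

$$\sum_{a<b}(s_a\eta_b-s_b\eta_a)^2=\|s\|^2\,\|\eta-u(i)s\|^2\ge\|\eta-u(i)s\|^2 .$$

Sum over $i$. □

The next lemma is a form of the local testability theorem of Ben-Sasson and Sudan [3] and Viderman [14]. Their results are stated over finite fields, so we give a proof over $\mathbb R$, following [14].

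**Lemma 4.4.** *If at most $t$ lines of $u\in(\mathbb R^m)^{\otimes d}$ lie outside $Z$, then $\operatorname{wt}(u-z)=O(mt)$ for some $z\in Z^{\otimes d}$.*

**Proof:** We use induction on $d$, the case $d=1$ being clear. For each hyperplane $h$, choose $z_h\in Z^{\otimes(d-1)}$ minimizing $\operatorname{wt}(u|_h-z_h)$. Each line lies in $d-1$ hyperplanes, so

$$E:=\sum_h\operatorname{wt}(u|_h-z_h)=O(mt).$$

Say that $h$ and $h'$ *clash* if $z_h$ and $z_{h'}$ differ somewhere on $h\cap h'$. We claim that all clashes can be removed by discarding hyperplanes that cover $O(mt)$ points. If $d=2$, discard the lines on which $u$ is not in $Z$.

Let $d\ge3$. If $h$ and $h'$ clash, then $z_h$ and $z_{h'}$ differ in at least $(\delta m)^{d-2}$ points of $h\cap h'$. At each such point, one of them differs from $u$. Each discrepancy counted in $E$ is used by at most $d-1$ clashes, so there are at most $(d-1)E/(\delta m)^{d-2}$ clashes.

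Moreover, $z_h$ and $z_{h'}$ differ in at least $\delta m$ points of some line in $h\cap h'$. The hyperplane perpendicular to that line at any such point clashes with $h$ or with $h'$. Hence one of $h,h'$ takes part in at least $\delta m/2$ clashes. Discard all hyperplanes with that many clashes. There are at most $4(d-1)E/(\delta m)^{d-1}$ of them, and they cover $O(E)$ points. This proves the claim.

The uncovered points form a box $I_1\times\dots\times I_d$, on which the retained $z_h$ define a single array. Every line of the box lies in a retained hyperplane, so this array belongs to $Z|_{I_1}\otimes\dots\otimes Z|_{I_d}$. It is therefore the restriction of some $z\in Z^{\otimes d}$; take $z=0$ if the box is empty. The arrays $u$ and $z$ differ in at most $E$ points inside the box and $O(mt)$ points outside it. □

### 4.3. A doubling chain built from operations on single axes

Index the standard basis of $\mathbb R^k$ by $0,\dots,k-1$. Index that of $(\mathbb R^k)^{\otimes d}$ by $\nu=0,\dots,N-1$, reading a multi-index as a numeral in base $k$ whose least significant digit is on axis 1.

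Define two $k\times k$ matrices. The matrix $J$ sends $\mathbf e_i$ to $\mathbf e_{i+1}$ for $i<k-1$ and annihilates $\mathbf e_{k-1}$. The matrix $T$ sends $\mathbf e_{k-1}$ to $\mathbf e_0$ and annihilates the other basis vectors. Then

$$S=\sum_{a=1}^dJ_aT_{a-1}\cdots T_1$$

adds 1 with carries. Thus $S\mathbf e_\nu=\mathbf e_{\nu+1}$ for $\nu<N-1$, and $S\mathbf e_{N-1}=0$.

Let $\xi=(r_1,\dots,r_d,s_1,\dots,s_{d-1})$ be a tuple of $2d-1$ arrays in $(\mathbb R^k)^{\otimes d}$. Put $s_0=r_1$ and $s_d=0$. Let $\mathcal L\xi$ consist of the $2d-1$ arrays

$$r_{a+1}-T_ar_a\quad(1\le a<d),\qquad s_{a-1}-s_a-2J_ar_a\quad(1\le a\le d). \tag{4.1}$$

Each expression acts along just one axis. We can therefore write

$$(\mathcal L\xi)_\ell=\sum_{j=1}^{2d-1}(M^{\ell j})_{a(\ell)}\,\xi_j ,$$

where the $M^{\ell j}$ are sparse $k\times k$ matrices and the axis $a(\ell)$ does not depend on $j$.

**Lemma 4.5.** *The map $\mathcal L$ is bijective, and some $\xi$ satisfies $\|\mathcal L\xi\|=1$ and $\|\xi\|\ge2^{N-1}$.*

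**Proof:** When the first group in (4.1) vanishes, the second group sums to $(I-2S)r_1$. Since $S$ is nilpotent, $\mathcal L\xi=0$ forces $r_1=0$, and then $\xi=0$. As $\mathcal L$ is square, it is bijective.

Now take $r_1=\sum_\nu2^\nu\mathbf e_\nu$. Choose the other arrays successively so that every expression in (4.1) but the last vanishes. The last then equals $(I-2S)r_1=\mathbf e_0$. □

### 4.4. Encoding the chain

For a tuple $u=(u_1,\dots,u_{2d-1})$ of arrays in $(\mathbb R^m)^{\otimes d}$, define

$$(Fu)_\ell=\sum_j(M^{\ell j}R)_{a(\ell)}\,u_j .$$

This array has length $k$ along axis $a(\ell)$ and length $m$ along the others. Let $\mathcal U=(Z^{\otimes d})^{2d-1}$. Let $\mathcal W$ be the space of tuples $\omega$, shaped like $Fu$, with $Q_b\omega_\ell=0$ for all $\ell$ and all $b\ne a(\ell)$. A nonzero element of $\mathcal W$ has weight at least $(\delta m)^{d-1}$.

The map $F$ sends $\mathcal U$ into $\mathcal W$. Applying $R$ along every axis of length $m$ identifies both spaces with the domain of $\mathcal L$, and turns $F$ into $\mathcal L$. By Lemma 4.2, these identifications multiply norms by factors between $13^{-d}$ and 1. Lemma 4.5 now shows that $F:\mathcal U\to\mathcal W$ is bijective, and that some $\zeta\in\mathcal U$ satisfies

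$$\|\zeta\|=1,\qquad\|F\zeta\|=O(2^{-N}). \tag{4.2}$$

Define sparse matrices $G$ and $B$ as follows. Put

$$Gu=\big((Q_au_j)_{a,j},\ Fu\big).$$

For $(y,\omega)$ shaped like $Gu$, let $B(y,\omega)$ consist of the arrays

$$Q_ay_{bj}-Q_by_{aj}\quad(a<b,\text{ all }j),\qquad Q_b\omega_\ell-\sum_j(M^{\ell j}R)_{a(\ell)}\,y_{bj}\quad(\text{all }\ell,\ b\ne a(\ell)). \tag{4.3}$$

Operations on different axes commute, so $BG=0$. Note also that $Gz=(0,Fz)$ for $z\in\mathcal U$.

**Lemma 4.6.** *For large $k$ the following hold.*

1. *$G$ is injective and its range is $\mathrm{NS}(B)$.*
2. *The distance from $(y,\omega)$ to $\mathrm{NS}(B)$ is $O(\|B(y,\omega)\|)$.*
3. *If $\operatorname{wt}(Gu)\le m^{d-3}$, then $\|u\|\le2^{O(m^{d-2})}\|Gu\|$.*

**Proof:** If $Gu=0$, then $u\in\mathcal U$ and $Fu=0$, so $u=0$.

Let $\rho=\|B(y,\omega)\|$. Applying Lemma 4.3(2) for each $j$, we find $u$ such that $(y',\omega')=(y,\omega)-Gu$ has $\|y'\|\le\rho$. Since $B(y',\omega')=B(y,\omega)$, the second group in (4.3) gives $\|Q_b\omega'_\ell\|=O(\rho)$ for $b\ne a(\ell)$. By Lemma 4.3(1), $\omega'$ is within $O(\rho)$ of an element of $\mathcal W$, which equals $Fz$ for some $z\in\mathcal U$. Therefore

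$$\|(y,\omega)-G(u+z)\|=O(\rho).$$

This proves part 2, and the case $\rho=0$ completes part 1.

Suppose $\operatorname{wt}(Gu)\le m^{d-3}$. Each line of an array $u_j$ that lies outside $Z$ contributes its own nonzero entry to $Gu$. Lemma 4.4 gives $u=z+e$ with $z\in\mathcal U$ and $\operatorname{wt}(e)=O(m^{d-2})$. As $F$ is sparse, $Fz=Fu-Fe$ has weight $O(m^{d-2})$. For large $k$ this is less than $(\delta m)^{d-1}$, so $Fz=0$, and hence $z=0$.

Thus $\operatorname{wt}(u)=O(m^{d-2})$. The columns of $G$ indexed by the support of $u$ are independent, and Lemma 2.1 applied to them proves part 3. □

### 4.5. Obtaining three decompositions

The columns of $G$ span $\mathrm{NS}(B)$, but it may take more than three decompositions to accommodate them. We reduce the number to three by splitting variables. The construction imitates the division of a two-dimensional complex into neighborhoods of its vertices, edges and faces.

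From now on, $i$ indexes the rows of $B$, $j$ the rows of $G$, and $g$ the columns of $G$. Introduce a variable $w_{jg}$ whenever $G_{jg}\ne0$, and variables $p_{ijg},q_{ijg}$ whenever $B_{ij}G_{jg}\ne0$. Let $x=(w,p,q)$, and let $Ax=0$ be the system

$$w_{jg}-p_{ijg}-q_{ijg}=0,\qquad\sum_gp_{ijg}=0,\qquad\sum_jB_{ij}\,q_{ijg}=0. \tag{4.4}$$

The three types of equation are imposed for each triple with $B_{ij}G_{jg}\neq0$, each pair $(i,j)$, and each pair $(i,g)$, respectively. Sums run over existing variables, and empty equations are omitted. The matrix $A$ is sparse. Since $G$ has $(2d-1)m^d$ columns, all nonzero, the number of variables is $n=\Theta(m^d)$.

**Proof of Theorem 4.1:** Define three decompositions as follows.

| Decomposition | Linking variables | A block consists of |
|---|---|---|
| $\alpha$ | all $w$ | all $p,q$ with a given $i$ |
| $\beta$ | all $p$ | all $w,q$ with a given $g$ |
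| $\gamma$ | all $q$ | all $w,p$ with a given $j$ |

In each case no equation in (4.4) meets two blocks, and the blocks have size $O(1)$.

Let $(\pi w)_j=\sum_gw_{jg}$. The map $\pi$ has norm $O(1)$ and does not increase weight. Any vector that vanishes at the zero rows of $G$ equals $\pi w$ for some $w$ of the same norm: place its $j$-th entry in a single $w_{jg}$. The identity

$$(B\pi w)_i=\sum_{j,g}B_{ij}(w_{jg}-p_{ijg}-q_{ijg})+\sum_jB_{ij}\sum_gp_{ijg}+\sum_g\sum_jB_{ij}q_{ijg}$$

shows that

$$\|B\pi w\|=O(\|Ax\|). \tag{4.5}$$

*Part 2.* Suppose $\pi w\in\mathrm{NS}(B)$, and write $\pi w=Gu$. Put $w'_{jg}=G_{jg}u_g$ and $w''=w-w'$, so that $\pi w''=0$.

- The vector $(w',0,q)$ with $q_{ijg}=w'_{jg}$ lies in $V_\beta$, because $BG=0$.
- The vector $(w'',p,0)$ with $p_{ijg}=w''_{jg}$ lies in $V_\gamma$, because $\pi w''=0$.

Hence $w$ is the first component of a vector in $V_\beta+V_\gamma$. By (4.5), this applies to the first component of any $x\in\mathrm{NS}(A)$. Subtracting that vector from $x$ leaves an element of $V_\alpha$. Therefore $\mathrm{NS}(A)=V_\alpha+V_\beta+V_\gamma$.

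*Part 1.* We first record a consequence of the preceding argument.

$(*)$ If $x=(w,p,q)$ and $\pi w\in\mathrm{NS}(B)$, then a change of norm $O(\|Ax\|)$ in $(p,q)$ alone brings $x$ into $\mathrm{NS}(A)$.

Indeed, we have just seen that the linear system for this change is consistent. It splits into the blocks of $\alpha$, and Lemma 2.1 applies to each block with $r=O(1)$.

Now let $x$ be arbitrary. By (4.5) and Lemma 4.6, some $u$ satisfies $\|Gu-\pi w\|=O(\|Ax\|)$. This difference vanishes at the zero rows of $G$. So a change of norm $O(\|Ax\|)$ in $w$ achieves $\pi w=Gu$, and it increases $\|Ax\|$ by at most a constant factor. By $(*)$, the original $x$ is within $O(\|Ax\|)$ of $\mathrm{NS}(A)$. This bounds the nonzero singular values from below. Sparsity bounds them from above.

*Part 3.* For $x\in\mathrm{NS}(A)$, let $u$ be the unique solution of $Gu=\pi w$, and set $\varphi(x)=\langle\zeta,u\rangle$. This is a linear functional on $\mathrm{NS}(A)$.

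Choose $w$ with $\pi w=G\zeta$ and $\|w\|=\|G\zeta\|$, and apply $(*)$ to $(w,0,0)$. By (4.2), the result is a null vector of norm $O(2^{-N})$ on which $\varphi$ equals 1. Hence $\|\varphi\|=\Omega(2^N)$. Let $v\in\mathrm{NS}(A)$ be the unit vector with $\varphi=\|\varphi\|\langle v,\cdot\rangle$.

Since $d\varepsilon>3$, we have $n^{1-\varepsilon}\le m^{d-3}$ for large $k$. If $x\in\mathrm{NS}(A)$ has weight at most $n^{1-\varepsilon}$, then so does $Gu=\pi w$. Lemma 4.6(3) gives

$$|\langle v,x\rangle|\le\frac{\|u\|}{\|\varphi\|}\le2^{O(m^{d-2})-N}\|x\|\le2^{-N/2}\|x\|$$

for large $k$. Finally, $N=(m/2)^d=\Theta(n)$. □

## 5. Iteration counts

### 5.1. Arbitrary choices of decomposition

Let $A$ and $v$ be as in Theorem 4.1, and let $\alpha$ be any decomposition of size at most $n^{1-\varepsilon}$. A vector $u\in V_\alpha$ is a sum of at most $n$ null vectors with disjoint supports, each of weight at most $n^{1-\varepsilon}$. By the Cauchy–Schwarz inequality,

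$$|\langle v,u\rangle|\le\sqrt n\,2^{-\theta n}\|u\|\qquad(u\in V_\alpha). \tag{5.1}$$

**Corollary 5.1.** *Consider any problem (1.1) with this matrix $A$. Let $x_0,x_1,\dots$ be feasible points with $f(x_t)\le f(x_0)$ and $x_{t+1}-x_t\in V_{\alpha_t}$, where each $\alpha_t$ is a decomposition of size at most $n^{1-\varepsilon}$. Then*

$$\|x_t-x^*\|\ge|\langle v,x_0-x^*\rangle|-2t\sqrt{\kappa n}\;2^{-\theta n}\,\|x_0-x^*\|.$$

*In particular, from $x_0=x^*+v$ it takes at least $2^{\theta n}/(4\sqrt{\kappa n})$ steps to halve the distance to $x^*$.*

**Proof:** The gradient at $x^*$ is orthogonal to $\mathrm{NS}(A)$, so

$$\tfrac\mu2\|x_t-x^*\|^2\le f(x_t)-f(x^*)\le f(x_0)-f(x^*)\le\tfrac L2\|x_0-x^*\|^2 .$$

Every step therefore has norm at most $2\sqrt\kappa\,\|x_0-x^*\|$. Apply (5.1) to each step and add. □

The decompositions may be chosen adaptively or at random, and the subproblems may be solved inexactly. Feasible block coordinate descent with blocks of at most $n^{1-\varepsilon}$ variables is included, under any selection rule. Row operations on $A$ do not help, since (5.1) uses only its null space. The effect is also not confined to one starting point: if $x_0-x^*$ is a uniformly random unit null vector, then $\langle v,x_0-x^*\rangle^2$ has mean at least $1/n$.

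The next corollary concerns the search for a pair of decompositions in [9, Section 5.1], and the search for sparse null space bases [5].

**Corollary 5.2.** *For large $n$, no two decompositions of $A$ of size at most $n^{1-\varepsilon}$ satisfy (2.1). Moreover, $\mathrm{NS}(A)$ has a basis of vectors of weight at most $C$, but every basis matrix whose columns have weight at most $n^{1-\varepsilon}$ has condition number at least $2^{\theta n}/\sqrt n$.*

**Proof:** For such a pair, the proof of Theorem 3.1 would give $u\in V_\alpha$ with $v-u\in V_\beta$ and $\|u\|\le\chi$. By (5.1),

$$1=\langle v,u\rangle+\langle v,v-u\rangle\le(2\chi+1)\sqrt n\,2^{-\theta n}.$$

This is impossible for large $n$, because $\chi\le2^{O(n^{1-\varepsilon})}$ by (3.1).

The basis of bounded weight exists by Theorem 4.1(2). For a basis matrix $W$ as described, Theorem 4.1(3) gives $\|W^tv\|\le\sqrt n\,2^{-\theta n}\|W\|$. Since $v$ is a unit vector in the range of $W$, the least singular value of $W$ is at most $\|W^tv\|$. □

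*Remark 5.3.* The problems themselves are easy. For $f(x)=\|x\|^2$, start from $x=0$ and repeat $x\leftarrow x-C^{-2}A^t(Ax-c)$. The error stays in $\mathrm{RS}(A)$ and contracts by a factor of at most $1-C^{-4}$ per iteration, at a cost of $O(n)$ operations. These iterates need not be feasible.

*Remark 5.4.* The linking variables can be made a small fraction of all variables. For a fixed $\ell$, adjoin $\ell$ copies of each variable, each constrained to equal the original. Copies of a nonlinking variable join its block, and each copy of a linking variable is a block by itself. This multiplies $n$, and the weight and squared norm of every null vector, by $\ell+1$. Theorem 4.1 remains true with constants depending also on $\ell$, and the three linking sets together contain a fraction $1/(\ell+1)$ of the variables.

### 5.2. A matching upper bound

The usual subspace correction argument [15], combined with Lemma 2.1, shows that the exponent has the right order.

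**Theorem 5.5.** *Let $A$ be any integer matrix with $n$ columns and absolute row and column sums at most $C$. Suppose three decompositions of size at most $C$ satisfy (2.1), and let $f(x)=\|x\|^2$. From any feasible point, cyclic HOC halves the distance to $x^*$ within $2^{O(n)}$ steps. The implied constant depends only on $C$.*

**Proof:** Call the three subspaces $V_1,V_2,V_3$. Apart from zero rows, only finitely many block matrices can occur. Their null spaces therefore have integer bases with bounded entries. Together these bases form a sparse matrix with range $\mathrm{NS}(A)$. By Lemma 2.1, every null vector $e$ can be written as $u_1+u_2+u_3$ with $u_j\in V_j$ and $\|u_j\|\le K\|e\|$, where $K=2^{O(n)}$.

On the feasible set, $f(x)=\|x-x^*\|^2+f(x^*)$. So if $e_0,e_1,e_2,e_3$ are the errors during one cycle, then $e_j$ is the orthogonal projection of $e_{j-1}$ onto $V_j^\perp$. Hence

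$$D^2:=\|e_0\|^2-\|e_3\|^2=\sum_{j=1}^3\|e_j-e_{j-1}\|^2 .$$

Splitting $e_3$ as above gives

$$\|e_3\|^2=\sum_{j=1}^3\langle e_3-e_j,u_j\rangle\le3DK\|e_3\|.$$

Thus $\|e_0\|^2\ge\big(1+1/(9K^2)\big)\|e_3\|^2$, and $O(K^2)$ cycles suffice. □

## 6. Conclusion

For sparse least-norm problems with subproblems of bounded size, the row space criterion guarantees that HOC halves the error in $O(1)$ steps when there are two decompositions. With three, the worst case is $2^{\Theta(n)}$ steps, even among well-conditioned constraint matrices. Neither more decompositions nor subproblems with up to $n^{1-\varepsilon}$ variables improve this.

The lower bound does not cover infeasible methods, or methods that also take dense steps such as coarse corrections or momentum steps. We have not determined whether it persists when a subproblem may contain a fixed fraction of the variables.

## References

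1. D. Bacon, S. Flammia, A. Harrow, and J. Shi, "Sparse quantum codes from quantum circuits," IEEE Transactions on Information Theory, vol. 63, pp. 2464–2479, 2017.
2. A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," SIAM Journal on Optimization, vol. 25, pp. 185–209, 2015.
3. E. Ben-Sasson and M. Sudan, "Robust locally testable codes and products of codes," Random Structures and Algorithms, vol. 28, pp. 387–402, 2006.
4. M. Black, W. Maxwell, and A. Nayyeri, "An incremental span-program-based algorithm and the fine print of quantum topological data analysis," arXiv:2307.07073, 2023.
5. T. Coleman and A. Pothen, "The null space problem I. Complexity," SIAM Journal on Algebraic and Discrete Methods, vol. 7, pp. 527–537, 1986.
6. M. Hastings, "On quantum weight reduction," arXiv:2102.10030, 2021.
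7. D. Macko and Y. Haimes, "Overlapping coordination of hierarchical structures," IEEE Transactions on Systems, Man, and Cybernetics, vol. SMC-8, pp. 745–751, 1978.
8. I. Necoara and M. Takáč, "Randomized sketch descent methods for non-separable linearly constrained optimization," arXiv:1808.02530, 2018.
9. H. Park, N. Michelena, D. Kulkarni, and P. Papalambros, "Convergence criteria for hierarchical overlapping coordination of linearly constrained convex design problems," Computational Optimization and Applications, vol. 18, pp. 273–293, 2001.
10. T. Shima and Y. Haimes, "The convergence properties of hierarchical overlapping coordination," IEEE Transactions on Systems, Man, and Cybernetics, vol. SMC-14, pp. 74–87, 1984.
11. S. Shin, V. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," arXiv:1810.00491, 2018.
12. M. Sipser and D. Spielman, "Expander codes," IEEE Transactions on Information Theory, vol. 42, pp. 1710–1722, 1996.
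13. D. Spielman, "Highly fault-tolerant parallel computation," in Proceedings of the 37th IEEE Symposium on Foundations of Computer Science, 1996, pp. 154–163.
14. M. Viderman, "A combination of testability and decodability by tensor products," arXiv:1105.5806, 2011.
15. J. Xu, "Iterative methods by space decomposition and subspace correction," SIAM Review, vol. 34, pp. 581–613, 1992.
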